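\documentclass[a4paper,11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,natbib}
\usepackage[parfill]{parskip}
\newtheorem{assume}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\title{Synthetic Controls with Nonlinear Outcomes and No Close Neighbours: Parametric Rates and the Limits of Extrapolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the outcome is an unknown monotonic function of a factor model, the condition of \citet{tian} for an asymptotically unbiased synthetic control requires the number of control units $J$ to be more than exponential in the number of pretreatment periods $T_0$. Other matching methods need fewer units, but they converge at nonparametric rates and rely on control units that resemble the treated unit. We construct non-negative weights that sum to one and estimate the counterfactual mean and distribution at the minimax rate $J^{-1/2}+T_0^{-1/2}$. The link may be discontinuous and may change every period, and the treated unit may lie outside the support of the control units. In exchange, the shocks in each period must share an unknown regular density. We also show that no weights fixed before the treatment attain this rate. When $T_0$ grows at least as a power of $J$, the distance over which uniformly consistent extrapolation is possible has exact order $\sqrt{\log J}$.
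\end{abstract}

\section{Introduction}

A synthetic control predicts the untreated outcome of a treated unit by a weighted average of $J$ control units, with weights fitted over $T_0$ pretreatment periods \citep{adh}. Its usual justification is a linear factor model. \citet{tian} studies the case in which the factor model is seen only through an unknown strictly monotonic link. Theorem 2 of that paper states that a synthetic control built from nearest neighbours is asymptotically unbiased. The argument needs neighbours that converge to the treated unit in every pretreatment outcome, which takes $J^{1/T_0}\to\infty$, and it gives no rate.\footnote{The growth condition is printed there as $J=O(T_0^{b(T_0)})$. The proof and the accompanying remark use it as a lower bound on $J$, in the form $J^{1/(1+k+T_0)}\to\infty$.}

The strongest results we know for unknown nonlinearities come from nonparametric factor models. \citet{feng} combines matching with local principal components, and \citet{dhz} smooth over the pseudo-distance of \citet{zlz}. Neither needs exponentially many units. Up to logarithms, they can attain the rate $J^{-s/(2s+d)}$ of nonparametric regression with $d$ predictors and smoothness $s$, where $s=1$ in the second paper. Both require the treated unit to lie in the support of the control units. \citet{aas} replace this requirement by a linear span condition on a low-rank approximation. These models are more general than that of \citet{tian}. A different literature takes the link and the outcome distribution as known \citep{cfw,rb}.

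This paper shows that an unknown monotonic link costs nothing in the rate of convergence, and that close neighbours are unnecessary. If the predictors of the treated unit have norm at most $r$, our synthetic control has bias and mean absolute error at most
\[
e^{Cr^2}\bigl(J^{-1/2}+T_0^{-1/2}\bigr)
\]
as an estimator of the counterfactual mean. The same bound holds for the counterfactual distribution and for the coverage error of an interval for the treatment effect. There is no condition relating $J$ to $T_0$, no smoothness condition on the link and no overlap condition. The main assumption we add is that shocks within a period share a regular density.

Two lower bounds accompany this result. For fixed $r$ the rate is minimax, and a factor exponential in $r^2$ is unavoidable. Weights that are fixed before the treatment have worst-case error at least of order $J^{-2/(d+4)}$, and outside the support their worst-case error does not vanish. The improvement therefore could not come from a sharper analysis of nearest neighbour or kernel weights.

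Our construction borrows from several sources. Pairwise comparisons that eliminate a monotonic link go back to \citet{han}. With observed regressors, root-$n$ estimation of transformation models, and their use for prediction outside the support, are due to \citet{horowitz}; see also \citet{chen}. \citet{bmp} allow time-varying transformations with an additive fixed effect. Unknown monotonic links also appear in Gaussian copula factor models \citep{murray} and in matrix completion \citep{ganti}. Our weights come from repeated use of the quantile-to-quantile map of \citet{ai}.

Section \ref{sec:model} sets out the model and the limits of pretreatment weights. Section \ref{sec:main} gives the estimator, the main theorem and its optimality. Section \ref{sec:con} closes with open questions, and the proofs are in Appendix \ref{sec:proofs}.

\section{The Synthetic Control Method with an Unknown Link}\label{sec:model}

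\subsection{Overview}

Unit 1 is treated after period $T_0$, and units $2,\dots,J+1$ are never treated. Fix a period $T>T_0$. The treatment effect is $\tau_{1T}=Y_{1T}-Y_{1T}^0$, where $Y_{it}^0$ denotes the untreated potential outcome. We observe $Y_{it}=Y_{it}^0$ whenever $i\ge2$ or $t\le T_0$.

Unit $i$ has observed predictors $X_i\in\R^k$ and unobserved predictors $\mu_i\in\R^f$, $f\ge1$, with coefficients $\beta_t$ and $\lambda_t$. Write $H_i=(X_i',\mu_i')'$, $\theta_t=(\beta_t',\lambda_t')'$, $d=k+f$ and $u_{it}=\theta_t'H_i$. Throughout, $|\cdot|$ is the Euclidean norm, $\sigma(p)=\min(p,1-p)$, and $\kappa\ge3$ is a constant.

\begin{assume}\label{a1}
$Y_{it}^0=F_t(u_{it}+\varepsilon_{it})$, where each $F_t:\R\to\R$ is strictly monotonic. The coefficients are non-random, $|\theta_t|\le\kappa$, and all eigenvalues of $T_0^{-1}\sum_{t\le T_0}\lambda_t\lambda_t'$ are at least $1/\kappa$.
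\end{assume}

\begin{assume}\label{a2}
$H_2,\dots,H_{J+1}$ are independent draws from a density that lies between $1/\kappa$ and $\kappa$ on its compact convex support $\HH\subset\R^d$. The vector $H_1$ is an arbitrary fixed point with $|H_1|\le r$, where $r\ge1$ is given.
\end{assume}

\begin{remark}
The eigenvalue and density conditions are those of \citet{tian}. That paper also takes the link to be the same in every period, the conditional mean to be smooth, the pretreatment fit to be exact, and $H_1$ to be drawn from $\HH$. We drop these four conditions. Because our bounds are uniform in $H_1$, they allow any selection into treatment on the predictors of the treated unit.
\end{remark}

\begin{assume}\label{a3}
The shocks are independent of each other and of the predictors. In period $t$ they have a common unknown distribution function $Q_t$ with median zero. Its density $q_t$ is positive and locally absolutely continuous, $q_t(0)\ge1/\kappa$, and almost everywhere
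\[
|q_t'|\le\kappa\,q_t\sqrt{\log\{1/\sigma(Q_t)\}}.
\]
\end{assume}

\begin{remark}
The zero median is a normalisation, since $F_t$ absorbs any location. Normal, logistic, Laplace, Student and Cauchy shocks are all allowed, so the shocks need not have a mean. On the other hand, \citet{tian} does not require a density or a common distribution across units. Some connection between the law of $\varepsilon_{1T}$ and the observed data is needed, because under a nonlinear link the counterfactual mean depends on that whole law.
\end{remark}

Let $P_t(y\mid h)=\Pr\{F_t(\theta_t'h+\varepsilon_{1t})\le y\}$. Our targets are the counterfactual distribution function $P=P_T(\cdot\mid H_1)$ and its mean $\E Y_{1T}^0$.

\subsection{Discussion}

Synthetic control weights are normally chosen without looking at period $T$. They must then work for all values of $\theta_T$ and $F_T$ at once, and our first result shows what this costs.

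\begin{theorem}\label{thm:lin}
Let Assumptions \ref{a1}--\ref{a3} hold with $q_T(x)=e^{-|x|}/2$. Let $w_0,w_2,\dots,w_{J+1}$ be any real functions of the pretreatment outcomes and of $H_1,\dots,H_{J+1}$. There is $c=c(\HH,\kappa)>0$ such that
\[
\sup_{\theta_T,F_T}\E\Bigl|w_0+\sum_{j\ge2}w_jY_{jT}-\E Y_{1T}^0\Bigr|
\ge c\max\bigl[J^{-2/(d+4)},\ \min\{1,\dist(H_1,\HH)\}^2\bigr],
\]
where the supremum is over unit vectors $\theta_T$ and smooth strictly increasing $F_T:\R\to[0,1]$.
\end{theorem}

\begin{remark}
The weights may be negative and may use the unobserved predictors. The theorem covers the estimators of \citet{adh} and \citet{tian} and the kernel imputation of \citet{dhz}, whenever they are tuned on pretreatment data. With $d=6$, as in the simulations of \citet{tian}, their worst-case error is at least of order $J^{-1/5}$, however large $T_0$ is.
\end{remark}

We therefore let the weights depend on how the \emph{control} units are ranked in period $T$. The posttreatment outcome of the treated unit plays no part in choosing them.

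\section{The Synthetic Control Method with Rank Weights}\label{sec:main}

Suppose that the indices $u_{jt}$ in one group of control units exceed those in another group by a common amount. Matching outcomes of equal rank in the two groups then adds that amount to the argument of $F_t$, whatever $F_t$ is. Repeating the operation carries a control outcome to the index of the treated unit, even if no control unit has that index. The result is always the outcome of some control unit, so averaging such results gives a convex combination.

Fix a large integer $L$, put $n=\min(J,T_0)$, and suppose $n\ge L^2$. Keep the first $n$ control units and call this set $\cJ$. Let $\cA$ contain the first $\lfloor n/2\rfloor$ of them and $\cB$ the rest. Draw a set $\cT_1$ of $T_1=\lfloor T_0/2\rfloor$ pretreatment periods uniformly at random, and let $\cT_2$ contain the others.

Let $\Psi$ be the class of differentiable $\psi:\R\to\R$ such that $\psi(0)=0$, $1/L\le\psi'\le L$, and $\psi'$ is $L$-Lipschitz. For a candidate index vector $v$ and a group $\mathcal C$ of units, define
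\[
\mathcal L_t(v;\mathcal C)=\min_{\psi\in\Psi}\sum_{i,j\in\mathcal C}\{\sgn(Y_{it}-Y_{jt})-\psi(v_i-v_j)\}^2.
\]
Ties between minimisers are broken by a fixed measurable rule. Outcomes within a period are almost surely distinct.

\textbf{Step 1.} Choose $\hat U=(\hat u_t)_{t\in\cT_1}$ to minimise $\sum_{t\in\cT_1}\mathcal L_t(v_t;\cJ)$ over $n\times T_1$ matrices of rank at most $L$ with entries in $[-L,L]$.

\textbf{Step 2.} Let $X$ be the $n\times k$ matrix of observed predictors. For each $t\in\cT_2\cup\{T\}$, choose $\hat u_t\in\R^n$ to minimise $\mathcal L_t(v;\cA)$ over
\[
\mathcal V=\{X\beta+\hat U\nu:\ |\beta|^2+T_1|\nu|^2\le L^5\}.
\]

\textbf{Step 3.} For each such $t$, let $\bar u_t$ and $\hat s_t$ be the mean and standard deviation (with divisor $n$) of the entries of $\hat u_t$. Put $m=\lfloor n/L^2\rfloor$ and $\delta_t=\hat s_t/(Lm)$. The \emph{ladder} consists of distinct units $j_1,\dots,j_{2m}\in\cB$ that minimise
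\begin{equation}\label{eq:ladder}
\frac1{2m}\sum_{i=1}^{2m}(\hat u_{j_it}-\bar u_t-i\delta_t)^2.
\end{equation}
For $0\le l\le m$, \emph{window} $l$ consists of $j_{l+1},\dots,j_{l+m}$.

To \emph{move} a value $y$ from window $l$ to window $l'$, count the period-$t$ outcomes in window $l$ that are at most $y$, treating a count of zero as one. Then return the outcome of that rank in window $l'$. A move from window $0$ to window $l$ has length $l$, and the reverse move has length $-l$. To \emph{shift} $y$ by the integer $\pm(Mm+l)$, where $0\le l<m$, make $M$ moves of length $\pm m$ and one of length $\pm l$.

For $\alpha$ in $\mathcal W=\{\alpha\in\R^n:\sum_j\alpha_j=1,\ n|\alpha|^2\le Lr^2\}$, put
\[
i_t(\alpha)=\lfloor(\alpha'\hat u_t-\bar u_t)/\delta_t\rfloor,
\]
with $i_t(\alpha)=0$ if $\delta_t=0$. For $i=1,\dots,m$, shift $Y_{j_it}$ by $i_t(\alpha)-i$. Let $w_{jt}(\alpha)$ be the fraction of the $m$ results that equal $Y_{jt}$, and set $\hat P_t(y\mid\alpha)=\sum_jw_{jt}(\alpha)\one(Y_{jt}\le y)$.

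\textbf{Step 4.} Let $\bar y_t$ be the $\lceil n/2\rceil$-th smallest outcome in $\cJ$ in period $t$. Choose $\hat\alpha$ to minimise
\begin{equation}\label{eq:match}
\frac1n\sum_{j\in\cJ}\Bigl[\frac1{|\cT_2|}\sum_{t\in\cT_2}\hat u_{jt}\bigl\{\one(Y_{1t}\le\bar y_t)-\hat P_t(\bar y_t\mid\alpha)\bigr\}\Bigr]^2
\end{equation}
over $\alpha\in\mathcal W$ with $\sum_j\alpha_jX_j=X_1$. If no such $\alpha$ exists, take $\hat\alpha_j=1/n$.

The synthetic control weights are $\hat w_j=w_{jT}(\hat\alpha)$. They are non-negative and sum to one. The estimators are
\[
\hat Y=\sum_j\hat w_jY_{jT},\qquad \hat\tau_{1T}=Y_{1T}-\hat Y,\qquad \hat P=\hat P_T(\cdot\mid\hat\alpha).
\]

\begin{theorem}\label{thm:main}
Let Assumptions \ref{a1}--\ref{a3} hold. There is $L_0=L_0(\HH,\kappa)$ such that the following hold for every $L\ge L_0$ and $n=\min(J,T_0)\ge L^2$, with $C=C(\HH,\kappa,L)$.
\begin{enumerate}
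\item[(a)] $\E\sup_y|\hat P(y)-P(y)|^2\le e^{Cr^2}/n$.
\item[(b)] Suppose that $\E(|Y_{iT}^0|^p\mid H_i)\le B^p$ for all $i$ and some $p>2$. Then, with $C$ depending also on $p$,
\[
|\E(\hat\tau_{1T}-\tau_{1T})|\le\E|\hat Y-\E Y_{1T}^0|\le Be^{Cr^2}\bigl(J^{-1/2}+T_0^{-1/2}\bigr).
\]
\item[(c)] For $0<\eta<1/2$, the interval $[Y_{1T}-\hat P^{-1}(1-\eta),\,Y_{1T}-\hat P^{-1}(\eta)]$ contains $\tau_{1T}$ with a probability that is within $e^{Cr^2}n^{-1/2}$ of $1-2\eta$.
\end{enumerate}
\end{theorem}

\begin{remark}
For fixed $r$ and $B$, the estimator is asymptotically unbiased whenever $J$ and $T_0$ both diverge. The number of predictors affects only the constants, and $f$ need not be known. The links enter only through $B$. For bounded outcomes the error still vanishes when $r$ is a small multiple of $\sqrt{\log n}$, so the treated unit may move away from every control unit as the sample grows.
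\end{remark}

The next theorem applies to every estimator based on the observed predictors and the observed untreated outcomes, including randomised estimators.

\begin{theorem}\label{thm:low}
Fix any density and any pretreatment coefficients allowed by Assumptions \ref{a1} and \ref{a2}. Let the shocks be standard normal, the pretreatment links be the identity, and $\theta_T$ be the last coordinate vector. There is $c=c(\HH,\kappa)>0$ such that every estimator $\tilde Y$ satisfies
\[
\sup_{H_1,F_T}\E|\tilde Y-\E Y_{1T}^0|\ge c\min\bigl\{1,\ e^{r^2/8}J^{-1/2}+T_0^{-1/2}\bigr\},
\]
where the supremum is over $|H_1|\le r$ and smooth strictly increasing $F_T:\R\to[0,1]$.
\end{theorem}

\begin{remark}
For outcomes in $[0,1]$, the uniform distance between two distribution functions bounds the difference of their means. Hence, for fixed $r$, the error rates in Theorem \ref{thm:main}(a) and (b) are both minimax, and discarding control units beyond the first $n$ costs at most a constant factor. No estimator is uniformly consistent once $r\ge2\sqrt{\log J}$. When $T_0$ grows at least as a power of $J$, the feasible range of extrapolation thus has exact order $\sqrt{\log J}$. Theorems \ref{thm:lin} and \ref{thm:low} concern the mean absolute error rather than the signed bias, and they use the freedom of the link to change over time.
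\end{remark}

\section{Conclusion}\label{sec:con}

If shocks within a period share a regular density, a convex synthetic control can attain the parametric rate under arbitrary monotonic links, without any control unit resembling the treated unit. To do so, its weights must use the posttreatment outcomes of the control units.

These results are theoretical. Steps 1, 2 and 4 use global minimisers of non-convex criteria, and we give no efficient algorithm, data-driven choice of $L$, or evidence on small samples. The best constant in the exponent $Cr^2$, and the optimal rate when shock distributions differ across units, remain open.

\appendix
\section{Proofs}\label{sec:proofs}

Positive constants $c$ and $C$ may change from line to line. They depend only on $\HH$, $\kappa$, any exponents named in the argument, and $L$. They do not depend on $L$ in Lemmas \ref{l:proj} and \ref{l:shock} or in the proofs of Theorems \ref{thm:lin} and \ref{thm:low}. Since $r\ge1$, factors of $C$ and $r$ can be absorbed into $e^{Cr^2}$. If $F_t$ is decreasing, we change the signs of $\theta_t$ and $\varepsilon_{it}$, which preserves the assumptions. We may thus take all links to be increasing.

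\subsection{Pretreatment weights}

\begin{proof}[Proof of Theorem \ref{thm:lin}]
We use the principle that a linear estimator does no better on a class than on its convex hull \citep{dj}. See \citet{pn} for a related bound on mixtures of ridge functions.

Let $\mathcal R$ be the supremum, which we may assume finite. By Fatou's lemma, the risk is at most $\mathcal R$ also for the limiting links $F_T=0$ and $F_T(z)=\one(z>b)$. The first gives $\E|w_0|\le\mathcal R$. Write $\Lambda(G)=\sum_{j\ge2}w_jG(H_j)-G(H_1)$. Jensen's inequality over the period-$T$ shocks then gives
\begin{equation}\label{eq:ridge}
\E|\Lambda(G_{\theta,b})|\le2\mathcal R,\qquad G_{\theta,b}(h)=Q_T(\theta'h-b),\quad|\theta|=1,\ b\in\R.
\end{equation}
For $b=0$, the $Y_{jT}$ are conditionally independent Bernoulli variables with variances at least $c$. Symmetrisation and Khintchine's inequality give $\E|w|\le C\mathcal R$, where $w=(w_j)_{j\ge2}$.

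Let $\phi$ be smooth and radial, with $0\le\phi\le\phi(0)=1$ and $\phi(x)=0$ for $|x|\ge1$. Fourier inversion in polar coordinates gives $\phi(x)=\int_{|\theta|=1}g(\theta'x)\,d\theta$, where the Fourier transform of $g$ is proportional to $|\omega|^{d-1}\hat\phi(\omega\theta)$. The function $g$ and its derivatives vanish at infinity. Moreover, $g'$ and $g'''$ are integrable, because their Fourier transforms and the first derivatives of those transforms are square integrable.

For $0<\varrho\le1$, put $g_\varrho(s)=\varrho^2g(s/\varrho)$. The Laplace density satisfies $q_T*(g_\varrho-g_\varrho'')=g_\varrho$, so
\[
g_\varrho(s)=\int Q_T(s-b)(g_\varrho'-g_\varrho''')(b)\,db,\qquad\int|g_\varrho'-g_\varrho'''|\le C.
\]
Thus $h\mapsto\varrho^2\phi\{(h-H_1)/\varrho\}$ is a signed mixture of the $G_{\theta,b}$ with total mass at most $C$. With $\Xi=\sum_{j\ge2}w_j\phi\{(H_j-H_1)/\varrho\}$, inequality \eqref{eq:ridge} yields
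\begin{equation}\label{eq:bump}
\varrho^2\,\E|\Xi-1|\le C\mathcal R.
\end{equation}
If $H_1\notin\HH$, take $\varrho=\min\{1,\dist(H_1,\HH)\}$. Then $\Xi=0$, which proves the second bound.

For the first bound take $\varrho=J^{-1/(d+4)}$. The expected number of control units within $\varrho$ of $H_1$ is at most $CJ\varrho^d=C\varrho^{-4}$. By the Cauchy--Schwarz and Markov inequalities, $|\Xi|\le C\mathcal R\varrho^{-2}$ with probability at least $1/2$. Either this bound exceeds $1/2$, or $\E|\Xi-1|\ge1/4$ and \eqref{eq:bump} applies. In both cases $\mathcal R\ge c\varrho^2$.
\end{proof}

\subsection{Predictors and shocks}

\begin{lemma}\label{l:proj}
Let $V=\upsilon'H_2$ for a unit vector $\upsilon$.
\begin{enumerate}
\item[(a)] The density of $V$ is at most $C$, and it is at least $c$ on $[\E V-c,\E V+c]$.
\item[(b)] $\operatorname{Var}g(V)\le C\,\E g'(V)^2$ for every continuously differentiable $g$.
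\item[(c)] The quadratic Wasserstein distance $W$ between the law of $V$ and the empirical law of $N$ independent copies satisfies $\E W^2\le C/N$.
\end{enumerate}
\end{lemma}

\begin{proof}
The density of $V$ at $x$ is within a factor $\kappa$ of the volume $A(x)$ of the section $\{h\in\HH:\upsilon'h=x\}$. The law of $H_2$ has a mixture component of weight $c$ that is uniform on a fixed ball in $\HH$. By convexity, $\HH$ therefore contains a ball of radius $c$ about $\E H_2$. This gives (a). Part (b) follows from the Poincar\'e inequality on a bounded convex domain and the density bounds.

Let $G$ be the distribution function of $V$. Theorem 5.1 of \citet{bl} states that $\E W^2\le\frac2{N+1}\int G(1-G)/G'$, with the integral taken over the support. By Brunn's theorem, $A$ is unimodal. Hence $G\le CA$ to the left of its mode and $1-G\le CA$ to the right. The integrand is bounded, and (c) follows.
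\end{proof}

For $0\le\gamma<1/2$, define the bounded metric $\rho_\gamma(p,p')=|\int_p^{p'}\sigma(x)^{-\gamma}dx|$ on $[0,1]$. It increases with $\gamma$. Writing $\rho=\rho_\gamma(p,p')$ and $x=|p-p'|$, we have
\begin{equation}\label{eq:rho}
x\le\rho\le C\min\{x^{1-\gamma},\,x\sigma(p)^{-\gamma}\},\qquad x\le C\{\rho\,\sigma(p)^\gamma+\rho^{1/(1-\gamma)}\}.
\end{equation}
Indeed, $\rho\le2\int_0^{x/2}s^{-\gamma}ds$, which also gives the second upper bound when $x\ge\sigma(p)/2$. For smaller $x$, we have $\sigma\ge\sigma(p)/2$ between $p$ and $p'$. The last inequality follows from $\rho\ge x\{\sigma(p)+x\}^{-\gamma}$.

\begin{lemma}\label{l:shock}
Let $Q$ satisfy Assumption \ref{a3}, and put $S=\sigma\circ Q$. Let $G_1$ and $G_2$ be mixtures of translates $Q(\cdot-v)$ with $|v|\le\bar v$.
\begin{enumerate}
\item[(a)] $\int|q'|\le C$ and $ce^{-Cx^2}\le q(x)\le CS(x)^{3/4}$. Hence $\rho_\gamma\{Q(z),Q(z')\}\le C|z-z'|$.
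\item[(b)] For $\eta>0$, the ratios $G_1'/q$ and $\sigma(G_1)/S$ lie between $1/A$ and $A$, where $A=e^{C\bar v^2}S^{-\eta}$.
\item[(c)] For $\gamma<\gamma'<1/2$, we have $\rho_\gamma\{G_1(z),G_1(z')\}\le e^{C\bar v^2}\rho_{\gamma'}\{G_2(z),G_2(z')\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\varphi=\sqrt{\log(1/S)}$. Substituting $p=Q(x)$ gives $\int|q'|\le C$, so $q$ vanishes at infinity. Integrating from the nearer tail gives
\[
q\le\kappa\int_0^S\sqrt{\log(1/p)}\,dp\le CS\varphi\le CS^{3/4}.
\]
It follows that $|\varphi'|=q/(2S\varphi)\le C$. It also follows that the logarithms of $q$, $Q$ and $1-Q$ have derivatives bounded by $C\varphi$. Between $x$ and $x-v$, each logarithm therefore changes by at most
\[
C|v|\{\varphi(x)+|v|\}\le\eta\varphi(x)^2+Cv^2.
\]
Taking $x=0$ completes (a), and mixing over $v$ gives (b). With $\eta=(\gamma'-\gamma)/3$, part (b) gives
\[
\frac{G_1'\sigma(G_1)^{-\gamma}}{G_2'\sigma(G_2)^{-\gamma'}}\le A^3S^{\gamma'-\gamma}=e^{C\bar v^2}.
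\]
Integrating between $z$ and $z'$ proves (c).
\end{proof}

\subsection{Estimating the index}

For an array, $\|\cdot\|$ denotes the root mean square of its entries, and $\langle\cdot,\cdot\rangle$ is the corresponding inner product. For a vector $v$, let $\nabla v$ be the array $(v_i-v_j)_{i,j}$. Functions act entrywise, and $\avg$ is an average over periods. Define
\begin{equation}\label{eq:Delta}
\Delta(v,u)=\min\{\|v-a-bu\|:\ a\in\R,\ L^{-2}\le b\le L^2\}.
\end{equation}
Write $\theta_t=|\theta_t|\upsilon_t$ for a unit vector $\upsilon_t$, and put $V_j=\upsilon_t'H_j$. Let $W_t$ be the distance in Lemma \ref{l:proj}(c) for the group of units under discussion.

The next lemma says that a vector whose differences are nearly a function of the true differences is nearly affine in the true index. Its proof adapts the projection argument of \citet{jb}.

\begin{lemma}\label{l:stab}
Let $g$ be continuously differentiable with $g(0)=0$ and $L^{-2}\le g'\le L^2$. On any group of $N$ control units, every $v\in\R^N$ satisfies
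\[
\Delta(v,u_t)\le C\{\|\nabla v-g(\nabla u_t)\|+W_t\}.
\]
\end{lemma}

\begin{proof}
If $\theta_t=0$, take $a$ to be the mean of $v$. Otherwise divide $v$ and $u_t$ by $|\theta_t|\le\kappa$, and replace $g$ by $g(|\theta_t|\,\cdot)/|\theta_t|$. This reduces the claim to the case $u_{jt}=V_j$.

Put $\epsilon=\|\nabla v-g(\nabla u_t)\|$ and $G(x)=N^{-1}\sum_j\{v_j+g(x-V_j)\}$. Then $L^{-2}\le G'\le L^2$, and $\|v-G(u_t)\|\le\epsilon$ by Jensen's inequality. The Lipschitz function $e(x,y)=G(x)-G(y)-g(x-y)$ thus has root mean square at most $3\epsilon$ over the sample pairs. For independent copies $V,\tilde V$ from the population, an optimal coupling gives
\[
\{\E e(V,\tilde V)^2\}^{1/2}\le\epsilon':=3\epsilon+CW_t.
\]

Let $\chi$ be a smooth probability density supported in the interval of Lemma \ref{l:proj}(a), with $\chi$ and $|\chi'|$ at most $C$. Set
\[
\tilde G(x)=\int\{G(y)+g(x-y)\}\chi(y)\,dy,\qquad b=\int G'\chi\in[L^{-2},L^2].
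\]
Integration by parts gives $\tilde G'(x)=\int g(x-y)\chi'(y)\,dy$, and so
\[
G(x)-\tilde G(x)=\int e(x,y)\chi(y)\,dy,\qquad\tilde G'(x)-b=-\int e(x,y)\chi'(y)\,dy.
\]
The density of $V$ is at least $c$ on the support of $\chi$, so both functions have $L^2$ norm at most $C\epsilon'$ under the law of $V$. Lemma \ref{l:proj}(b), applied to $\tilde G(x)-bx$, now gives an $a$ with $\E\{G(V)-a-bV\}^2\le C\epsilon'^2$. Since $G(x)-a-bx$ is Lipschitz, returning to the empirical law costs at most $CW_t$ in norm. Replacing $G(u_t)$ by $v$ costs at most $\epsilon$.
\end{proof}

Call the split of the periods \emph{balanced} if, on both halves, the average of $\lambda_t\lambda_t'$ has all eigenvalues at least $1/(2\kappa)$. By Chebyshev's inequality for sampling without replacement, this fails with probability at most $C/T_0$. In the remaining lemmas, expectations are conditional on a balanced split, and $L$ is large in terms of $\HH$ and $\kappa$.

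\begin{lemma}\label{l:ls}
Let $\mathcal C$ be $\cJ$ or $\cA$, with $N$ units, and let $\cT$ be a set of $T'$ periods. Let $\mathcal F$ be a $\sigma$-field that makes the predictors measurable and is independent of the shocks in $\cT$. Let $\mathcal U$ be an $\mathcal F$-measurable compact set of $N\times T'$ matrices with entries bounded by $C$. Suppose that either
\begin{enumerate}
\item[(i)] $T'\ge n/3$ and every matrix in $\mathcal U$ has rank at most $L$, or
\item[(ii)] $T'=1$ and the span of $\mathcal U$ has dimension at most $k+L$.
\end{enumerate}
Suppose also that some $\mathcal F$-measurable $(v_t^\circ)\in\mathcal U$ has $\E\avg\|\nabla v_t^\circ-\nabla u_t\|^2\le C/n$. Then a minimiser $(\hat v_t)$ of $\sum_{t\in\cT}\mathcal L_t(v_t;\mathcal C)$ over $\mathcal U$ satisfies $\E\avg\Delta(\hat v_t,u_t)^2\le C/n$.
\end{lemma}

\begin{proof}
Given $\mathcal F$, the mean of $\sgn(Y_{it}-Y_{jt})$ is $\psi_t(u_{it}-u_{jt})$, where $\psi_t(0)=0$ and $\psi_t'(x)=2\int q_t(x+y)q_t(y)\,dy$. By Lemma \ref{l:shock}(a), this derivative is bounded and Lipschitz, and it is bounded below for $|x|\le\kappa\operatorname{diam}\HH$. We continue $\psi_t$ affinely outside that range, so that $\psi_t\in\Psi$. Put $\xi_{ijt}=\sgn(Y_{it}-Y_{jt})-\psi_t(u_{it}-u_{jt})$.

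Let $\hat\psi_t$ be the fitted function, and put $\ell_t=\|\hat\psi_t(\nabla\hat v_t)-\psi_t(\nabla u_t)\|$ and $\ell^2=\avg\ell_t^2$. Using the minimisers in \eqref{eq:Delta}, write $\hat v_t=a_t+b_t(u_t+R_t)$. Lemma \ref{l:stab} with $g=\hat\psi_t^{-1}\circ\psi_t$ gives
\begin{equation}\label{eq:R}
\|R_t\|\le C(\ell_t+W_t).
\end{equation}
Compare the criterion at the minimiser with its value at $(v_t^\circ,\psi_t)$. The cross term between $\xi$ and this comparator has mean zero. With $\phi_t=\hat\psi_t(b_t\,\cdot)$, we obtain
\begin{equation}\label{eq:basic}
\E\ell^2\le C/n+2\,\E(I_1+I_2),
\end{equation}
where
\[
I_1=\avg\langle\xi_t,\phi_t(\nabla u_t+\nabla R_t)-\phi_t(\nabla u_t)\rangle,\qquad I_2=\avg\langle\xi_t,(\phi_t-\psi_t)(\nabla u_t)\rangle.
\]

\emph{The term $I_1$.} Condition on $\mathcal F$. For a fixed array $g$, changing $\varepsilon_{it}$ changes $\langle\xi,g\rangle$ by at most
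\begin{equation}\label{eq:bd}
\frac2{T'N^2}\sum_j(|g_{ijt}|+|g_{jit}|).
\end{equation}
The squares of these bounds sum to at most $16\|g\|^2/(NT')$. By the bounded differences inequality, $\langle\xi,g\rangle$ is sub-Gaussian with scale $C\|g\|/\sqrt{NT'}$.

Regard $I_1$ as a process indexed by $(\phi,R)$. All arguments of $\phi_t$ lie in a fixed bounded interval, on which $\phi_t'$ is bounded by $C$ and is $C$-Lipschitz. In case (i), $R$ has rank at most $L+d+1$. In case (ii), it lies in a fixed space of dimension at most $k+L+2$. On the set $\|R\|\le s$, the arrays indexed by $(\phi,R)$ and $(\tilde\phi,\tilde R)$ differ in norm by at most
\[
2s\max_t\sup|\phi_t'-\tilde\phi_t'|+C\|R-\tilde R\|.
\]
Bounded Lipschitz functions on an interval have uniform $\epsilon$-entropy at most $C/\epsilon$. The unit ball of the set containing $R$ has $\epsilon$-entropy at most $CN_0\log(C/\epsilon)$, where $N_0=N+T'$ in case (i) \citep[Lemma 3.1]{cp} and $N_0=1$ in case (ii). The arrays thus have entropy at most $CT'/\epsilon+CN_0\log(C/\epsilon)$ at radius $\epsilon s$, and they vanish at $R=0$.

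Put $Z(s)=\sup_{\phi,\,\|R\|\le s}|I_1|$. Dudley's entropy bound, in its tail form \citep[Theorem 8.1.6]{ver}, gives
\[
\{\E Z(s)^4\}^{1/4}\le Cs\sqrt{(T'+N_0)/(NT')}\le Csn^{-1/2}.
\]
Take $s_i=2^in^{-1/2}$ and use $(z-x)_+\le z^4/x^3$. For every $\eta>0$,
\begin{equation}\label{eq:I1}
\E(|I_1|-\eta\|R\|^2)\le\E Z(s_0)+\sum_{i\ge1}\E\{Z(s_i)-\eta s_{i-1}^2\}_+\le C_\eta/n.
\end{equation}

\emph{The term $I_2$.} The gain here is the one behind root-$n$ estimation of the density of a pairwise difference \citep{frees}. Fix $t$, and divide the range of $V_i-V_j$ into at most $C\sqrt n$ cells of length $n^{-1/2}$. Let $\Pi_t$ be the orthogonal projection onto the arrays that are affine in $V_i-V_j$ on each cell. By Taylor's theorem, $(\phi_t-\psi_t)(\nabla u_t)$ is within $C/n$ of this space. Its norm is at most $\ell_t+C\|R_t\|$. Hence
\[
|I_2|\le\avg\{\|\Pi_t\xi_t\|(\ell_t+C\|R_t\|)\}+C/n.
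\]
Let $N^*$ be the largest number of the $V_j$ in an interval of length $n^{-1/2}$. Lemma \ref{l:proj}(a) and the Dvoretzky--Kiefer--Wolfowitz inequality give $\E N^*\le C\sqrt n$.

The space has an orthonormal basis of at most $C\sqrt n$ arrays, each supported on one cell. Such an array $g$ has at most $N^*$ nonzero entries in any row or column. By \eqref{eq:bd} with $T'=1$ and the Efron--Stein inequality, $\E(\langle\xi_t,g\rangle^2\mid\mathcal F)\le CN^*/n^2$. Summing over the basis gives $\E\|\Pi_t\xi_t\|^2\le C/n$, and therefore
\begin{equation}\label{eq:I2}
\E|I_2|\le\eta\,\E(\ell^2+\|R\|^2)+C_\eta/n.
\end{equation}

Insert \eqref{eq:I1} and \eqref{eq:I2} into \eqref{eq:basic}, and apply \eqref{eq:R} and Lemma \ref{l:proj}(c). For small $\eta$ this gives $\E\ell^2\le C/n$. A second use of \eqref{eq:R} proves the lemma.
\end{proof}

The eigenvalues of $\E(1,H_2')'(1,H_2')$ are at least $2c_0$ for some $c_0=c_0(\HH,\kappa)>0$. Let $\Omega$ be the event that those of its sample analogue on $\cA$ are at least $c_0$. Chebyshev's inequality gives $\Pr(\Omega^c)\le C/n$. On $\Omega$, the sample analogue on $\cJ$ has eigenvalues at least $c_0/3$. Taking the solution of minimum norm, we find for each $z\in\R^{d+1}$ a vector $\alpha^z\in\R^n$ with
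\begin{equation}\label{eq:rep}
\sum_j\alpha_j^z(1,H_j')'=z,\qquad n|\alpha^z|^2\le3|z|^2/c_0.
\end{equation}
From now on, $\Delta_t=\Delta(\hat u_t,u_t)$ is computed on all of $\cJ$, and $(a_t,b_t)$ attains this minimum. The entries of $\hat u_t$, and hence $\Delta_t$, are always bounded by $C$.

\begin{lemma}\label{l:index}
For each $t\in\cT_2\cup\{T\}$, we have $\E\Delta_t^2\le C/n$.
\end{lemma}

\begin{proof}
The true index matrix is feasible in Step 1. By Lemma \ref{l:ls}(i), $\hat u_s=a_s+b_su_s+E_s$ for $s\in\cT_1$, where the matrix $E$ satisfies $\E\|E\|^2\le C/n$. Every $v=X\beta+\hat U\nu\in\mathcal V$ then has the form
\begin{equation}\label{eq:aff}
v_j=\sum_s\nu_sa_s+X_j'\beta+\sum_s\nu_sb_s\theta_s'H_j+(E\nu)_j,\qquad\|E\nu\|\le L^{5/2}\|E\|.
\end{equation}
Consider the choice
\[
\nu_s=b_s^{-1}\lambda_s'\Bigl(\sum_{s'\in\cT_1}\lambda_{s'}\lambda_{s'}'\Bigr)^{-1}\lambda_t,\qquad\beta=\beta_t-\sum_s\nu_sb_s\beta_s.
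\]
Balance gives $T_1|\nu|^2\le2\kappa^3L^4$ and $|\beta|\le\kappa+\kappa(2\kappa^3)^{1/2}$, so this choice is feasible for large $L$. The resulting vector is $u_t+E\nu$ plus a constant, and it does not depend on the period-$t$ shocks. By Lemma \ref{l:ls}(ii), there are $a$ and $b\in[L^{-2},L^2]$ such that $\hat u_t-a-bu_t$ has expected mean square at most $C/n$ on $\cA$.

By \eqref{eq:aff}, this difference is an affine function of $H_j$ plus a vector of norm at most $C\|E\|$. On $\Omega$, the norm of an affine function on $\cJ$ is at most $C$ times its norm on $\cA$. Thus $\E\Delta_t^2\one_\Omega\le C/n$. Off $\Omega$, use $\Delta_t\le C$.
\end{proof}

\subsection{Shifting outcomes along the ladder}

\begin{lemma}\label{l:emp}
Let $\varepsilon_1,\dots,\varepsilon_{2m}$ be independent with a distribution function $Q$ satisfying Assumption \ref{a3}. Let $x_i$ and $e_i$ be constants bounded by $C$, and put
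\[
\hat G_l(z)=\frac1m\sum_{i=l+1}^{l+m}\one(x_i+e_i+\varepsilon_i\le z),\qquad G_l(z)=\frac1m\sum_{i=l+1}^{l+m}Q(z-x_i).
\]
For $\gamma<1/2$, the variable $D=\max_{0\le l\le m}\sup_z\rho_\gamma\{\hat G_l(z),G_l(z)\}$ satisfies $\E D^2\le C(1/m+\|e\|^2)$. Changing one $\varepsilon_i$ changes $D$ by at most $Cm^{-1/2}$.
\end{lemma}

\begin{proof}
The last claim follows from \eqref{eq:rho}. Fix $\gamma'\in(\gamma,1/2)$. By \eqref{eq:rho} and Lemma \ref{l:shock}(b),
\[
D\le C\max_l\sup_z|\hat G_l(z)-G_l(z)|\,S(z)^{-\gamma'}.
\]
The mean value theorem and Lemma \ref{l:shock}(a),(b) give $|\E\hat G_l-G_l|\le C\|e\|S^{1/2}$.

For the fluctuation, let $Z_i=x_i+e_i+\varepsilon_i$, and define $z_s$ by $Q(z_s)=2^{-s}$ for $s\ge1$. Symmetrise with independent signs $\epsilon_i$, and write each window sum as a difference of two initial sums. Conditionally on the $Z_i$, apply Doob's inequality twice: first to the submartingale $l\mapsto\sup_{z\le z_s}|\sum_{i\le l}\epsilon_i\one(Z_i\le z)|$, and then to the random walk $z\mapsto\sum_{i\le2m}\epsilon_i\one(Z_i\le z)$. With Lemma \ref{l:shock}(b), this yields
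\[
\E\max_l\sup_{z\le z_s}|\hat G_l-\E\hat G_l|^2\le\frac C{m^2}\sum_i\Pr(Z_i\le z_s)\le\frac Cm\,2^{-s(1-\eta)}.
\]
On $(z_{s+1},z_s]$ we have $S^{-2\gamma'}\le C2^{2\gamma's}$. For $\eta<1-2\gamma'$ the weighted bounds sum to at most $C/m$. The range $z\ge0$ is handled in the same way, using $\one(Z_i>z)$.
\end{proof}

For $\alpha\in\mathcal W$, put $H(\alpha)=\sum_j\alpha_jH_j$. The Cauchy--Schwarz inequality gives $|H(\alpha)|\le Cr$.

\begin{lemma}\label{l:shift}
For $t\in\cT_2\cup\{T\}$ and $0\le\gamma<1/2$, there is a variable $D_t$ with $\Delta_t\le D_t\le C$ such that
\begin{equation}\label{eq:shift}
\sup_{\alpha\in\mathcal W}\sup_y\rho_\gamma\bigl\{\hat P_t(y\mid\alpha),\,P_t(y\mid H(\alpha))\bigr\}\le e^{Cr^2}D_t.
\end{equation}
Changing the period-$t$ shock of one unit in $\cB$ changes $D_t$ by at most $Cn^{-1/2}$. These statements hold for every split. For a balanced split, $\E D_t^2\le C/n$.
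\end{lemma}

\begin{proof}
For $i\in\mathbb Z$, let $x_i=(\bar u_t+i\delta_t-a_t)/b_t=x_0+i\omega$. Here $x_0$ is the sample mean of $u_t$, and $0\le m\omega\le C$. For $1\le i\le2m$, write $u_{j_it}=x_i+e_i$. Both $x_i$ and $e_i$ are then bounded by $C$.

\emph{The ladder is nearly evenly spaced.} Let $s_V\in[c,C]$ be the standard deviation of $V=\upsilon_t'H_2$. For large $L$, Lemma \ref{l:proj}(a) shows that the law of $V$ has a mixture component that is uniform on $[\E V,\E V+2s_V/L]$. Its weight is at least $c/L$, with $c$ independent of $L$. The expected number of units in $\cB$ drawn from this component is therefore at least $4m$ for large $L$. At least $2m$ are drawn from it, except with probability $C/n$.

Take the first $2m$ of these units and sort them by $V_j$. By the moments of uniform order statistics, their expected mean square distance from the points $\E V+is_V/(Lm)$ is at most $C/m$. Means and standard deviations are Lipschitz in the quadratic Wasserstein distance, so
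\[
\bigl|\bar u_t-a_t-b_t|\theta_t|\,\E V\bigr|+\bigl|\hat s_t-b_t|\theta_t|s_V\bigr|\le C(\Delta_t+W_t).
\]
Since $n\le Cm$, the errors $\hat u_{jt}-a_t-b_tu_{jt}$ have mean square at most $C\Delta_t^2$ on \emph{any} $2m$ distinct units. The sorted units thus give \eqref{eq:ladder} an expected value of at most $C/n$, and the minimiser does at least as well. Applying the same error bound to the chosen ladder gives $\E\|e\|^2\le C/n$.

\emph{Definition of $D_t$.} The ladder, $x_i$, $e_i$ and $\Delta_t$ do not depend on the period-$t$ shocks in $\cB$. Lemma \ref{l:emp} therefore applies conditionally, with $\varepsilon_i=\varepsilon_{j_it}$ and $Q=Q_t$. Fix $\gamma'\in(\gamma,1/2)$. Let $D'$ be the variable of that lemma with exponent $\gamma'$, and let $D''$ be the same variable with every $x_i$ replaced by zero. Then
\[
D_t=D'+D''+\Delta_t+n^{-1/2}
\]
has all the stated properties, once we prove \eqref{eq:shift}.

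\emph{One move.} Moves commute with $F_t$, so we work with the latent outcomes $x_i+e_i+\varepsilon_i$. In the notation of Lemma \ref{l:emp}, even spacing of the $x_i$ gives $G_l(z)=G_0(z-l\omega)$. If a move from window $l$ to window $l'$ sends $z$ to $z'$, then $|\hat G_{l'}(z')-\hat G_l(z)|\le1/m$. Consequently
\begin{equation}\label{eq:move}
\rho_{\gamma'}\{G_0(z'-l'\omega),\,G_0(z-l\omega)\}\le2D'+Cm^{-1/2}\le CD_t.
\end{equation}

\emph{A whole shift.} Fix $\alpha\in\mathcal W$ and put $i^*=i_t(\alpha)$. The Cauchy--Schwarz inequality gives $|\alpha'\hat u_t-\bar u_t|\le\sqrt L\,r\hat s_t$ and $|\alpha'\hat u_t-a_t-b_t\theta_t'H(\alpha)|\le\sqrt L\,r\Delta_t$. Hence
\begin{equation}\label{eq:istar}
|i^*|\le Crm,\qquad|x_{i^*}-\theta_t'H(\alpha)|\le Cr\Delta_t+C/m.
\end{equation}
The shift of the $i$-th outcome thus consists of $M\le Cr$ moves. Let $z_0,\dots,z_M$ be its successive latent values. Let $v_s$ be $\omega$ times the total signed length that remains after $s$ moves, and put $\tilde z_s=z_s+v_s-x_{i^*}$. Then $\tilde z_0=e_i+\varepsilon_i$ and $\tilde z_M=z_M-x_{i^*}$.

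If move $s+1$ goes from window $l$ to window $l'$, then $v_s+l\omega=v_{s+1}+l'\omega$. The two arguments of $G_0$ in \eqref{eq:move} are therefore $\tilde z_{s+1}$ and $\tilde z_s$, translated by the same amount, which is at most $Cr$ in size. Apply Lemma \ref{l:shock}(c) to $Q$ and this translate of $G_0$, and sum over the moves. This gives
\[
\rho_\gamma\{Q(z_M-x_{i^*}),\,Q(e_i+\varepsilon_i)\}\le\epsilon:=e^{Cr^2}D_t
\]
for every $i\le m$ and every $\alpha\in\mathcal W$.

\emph{The distribution of the results.} Let $\hat K$ be the empirical distribution function of the $m$ values $z_M-x_{i^*}$. Let $\hat Q$ be that of $e_i+\varepsilon_i$, $i\le m$. Given $z$, choose $z^-\le z\le z^+$ with $\rho_\gamma\{Q(z^\pm),Q(z)\}=\epsilon$, taking $z^\pm=\pm\infty$ if no such point exists. The last display implies $\hat Q(z^-)\le\hat K(z)\le\hat Q(z^+)$. Therefore
\[
\rho_\gamma\{\hat K(z),Q(z)\}\le\epsilon+D'',
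\]
and the same holds for left limits of $\hat K$. By \eqref{eq:istar} and Lemma \ref{l:shock}(a), replacing $x_{i^*}$ by $\theta_t'H(\alpha)$ costs at most $CrD_t$. Finally, each set $\{z:F_t(z)\le y\}$ is empty, the whole line, or an open or closed half-line. This proves \eqref{eq:shift}.
\end{proof}

\subsection{Locating the treated unit}

\begin{lemma}\label{l:match}
The vector $\hat H=H(\hat\alpha)$ satisfies $\E|\hat H-H_1|^2\le e^{Cr^2}/n$.
\end{lemma}

\begin{proof}
Averages are over $\cT_2$. Since $|\hat H-H_1|\le Cr$, we may ignore events of probability $C/n$, and we work on $\Omega$. Write $\bar y_t=F_t(\bar z_t)$ and $\pi_t(h)=P_t(\bar y_t\mid h)=Q_t(\bar z_t-\theta_t'h)$. Define the seminorm $\mathcal N(x)=\|\avg(x_t\hat u_t)\|$, which is at most $C\avg|x_t|$.

Given the control units, the variables $\zeta_t=\one(Y_{1t}\le\bar y_t)-\pi_t(H_1)$ are independent, bounded and centred. Hence $\E\mathcal N(\zeta)^2\le C/T_0$. Take $D_t$ from Lemma \ref{l:shift} with $\gamma=0$, and put $\bar D=\avg D_t$, so that $\E\bar D^2\le C/n$.

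Uniformly over $\mathcal W$, the square root of \eqref{eq:match} differs from $\mathcal N\{\pi(H_1)-\pi(H(\alpha))\}$ by at most $\mathcal N(\zeta)+e^{Cr^2}\bar D$. For large $L$, \eqref{eq:rep} with $z=(1,H_1')'$ supplies a feasible $\alpha$ with $H(\alpha)=H_1$. The numbers $x_t=\pi_t(H_1)-\pi_t(\hat H)$ therefore satisfy
\[
\mathcal N(x)\le2\mathcal N(\zeta)+e^{Cr^2}\bar D.
\]

Suppose $\hat H\ne H_1$, and let $\upsilon=(\hat H-H_1)/|\hat H-H_1|$. Its first $k$ coordinates vanish by the constraint in Step 4, so balance gives $\avg(\theta_t'\upsilon)^2\ge1/(2\kappa)$. Now use \eqref{eq:rep} with $z=(0,\upsilon')'$. We have $|(\alpha^z)'\hat u_t-b_t\theta_t'\upsilon|\le C\Delta_t$, and so
\begin{equation}\label{eq:mono}
\avg\{b_t(\theta_t'\upsilon)x_t\}\le C\mathcal N(x)+C\bar D.
\end{equation}
Each term on the left is non-negative, because $Q_t$ is increasing.

Let $C_1=1+\kappa\max_{h\in\HH}|h|$. When $|\bar z_t|\le C_1$, Lemma \ref{l:shock}(a) shows that the term for period $t$ is at least $e^{-Cr^2}|\hat H-H_1|(\theta_t'\upsilon)^2$. Since $Q_t(-1)\le1/2-c$ and $Q_t(1)\ge1/2+c$, Chebyshev's inequality gives $\Pr(|\bar z_t|>C_1)\le C/n$. By Markov's inequality, the fraction of such periods is below $1/(4\kappa^3)$, except with probability $C/n$. The left side of \eqref{eq:mono} is then at least $e^{-Cr^2}|\hat H-H_1|/(4\kappa)$. It follows that $|\hat H-H_1|\le e^{Cr^2}\{\mathcal N(\zeta)+\bar D\}$, which proves the lemma.
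\end{proof}

\subsection{The main theorem and its optimality}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For any $0\le\gamma<1/2$, Lemmas \ref{l:shift} and \ref{l:shock}(a) give
\begin{equation}\label{eq:final}
\sup_y\rho_\gamma\{\hat P(y),P(y)\}\le D:=e^{Cr^2}D_T+C|\hat H-H_1|.
\end{equation}
We always have $D\le e^{Cr^2}$, and the split is unbalanced with probability at most $C/n$. Lemmas \ref{l:shift} and \ref{l:match} thus give $\E D^2\le e^{Cr^2}/n$ unconditionally. Taking $\gamma=0$ proves (a).

The function $P$ is continuous, because $F_T$ is injective and the shock has a density. Hence $|P\{\hat P^{-1}(\eta)\}-\eta|\le\sup|\hat P-P|$ for all $\eta\in(0,1)$. As $Y_{1T}^0$ is independent of $\hat P$, part (c) follows from (a).

For (b), rescale the outcomes so that $B=1$, which leaves the weights unchanged. Take $\gamma=2/(p+2)<1/2$. Then $p\gamma>1$ and $1/(1-\gamma)=1+2/p$. Put $Y^*=\max_{j\in\cB}|Y_{jT}|$ and $G(y)=\min(1,|y|^{-p})$. We claim that
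\[
|\hat P(y)-P(y)|\le CD\,G(y)^\gamma+CD^{1+2/p}\,\one(|y|\le Y^*).
\]
For $|y|\le Y^*$, this follows from \eqref{eq:rho}, \eqref{eq:final} and $\sigma\{P(y)\}\le G(y)$. For $y<-Y^*$ we have $\hat P(y)=0$, so $P(y)^{1-\gamma}\le\rho_\gamma\{0,P(y)\}\le D$ and hence $P(y)\le DG(y)^\gamma$. The case $y>Y^*$ is symmetric. Integrating the claim over $y$ gives
\[
|\hat Y-\E Y_{1T}^0|\le CD+CD^{1+2/p}Y^*,\qquad\text{where}\quad Y^*\le n^{1/p}\Bigl(1+\frac1n\sum_{j\in\cB}|Y_{jT}|^p\Bigr).
\]

For $j\in\cB$, let $D^{(j)}$ be $D$ with $\varepsilon_{jT}$ replaced by an independent copy. The vector $\hat H$ uses only pretreatment data, so Lemma \ref{l:shift} gives $D\le D^{(j)}+e^{Cr^2}n^{-1/2}$. Conditionally on $H_j$ and $D^{(j)}$, the mean of $|Y_{jT}|^p$ is at most one. Since $1+2/p<2$, we obtain
\[
\E\{D^{1+2/p}(1+|Y_{jT}|^p)\}\le e^{Cr^2}n^{-1/2-1/p}.
\]
Thus $\E|\hat Y-\E Y_{1T}^0|\le e^{Cr^2}n^{-1/2}$. The bound on the bias follows from $\hat\tau_{1T}-\tau_{1T}=Y_{1T}^0-\hat Y$.
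\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:low}]
We use Le Cam's two-point bound twice. If two data distributions are within $1/2$ in total variation and their targets differ by $x$, then every estimator has mean absolute error at least $x/4$ under one of them. Let $\Phi$ be the standard normal distribution function. The baseline model has $H_1=r\theta_T$ and $F_T(z)=\Phi(z-r)$.

First replace $H_1$ by $(r-\kappa^{-1}T_0^{-1/2})\theta_T$. This leaves $X_1$ unchanged and affects only the pretreatment outcomes of unit 1. The Kullback--Leibler divergence is at most $1/2$, so the total variation distance is at most $1/2$ by Pinsker's inequality. The target changes by at least $cT_0^{-1/2}$.

Next keep $H_1$ and change the link. Let $\chi\ge0$ be a fixed nonzero smooth function, supported in $[-1,1]$, with $|\chi'|\le1/2$. For $0\le\epsilon\le1$, put $\phi_\epsilon(z)=z+\epsilon\chi(z-r)$ and use the link $\Phi\{\phi_\epsilon^{-1}(z)-r\}$. The target changes by
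\[
\int[\Phi\{x+\epsilon\chi(x)\}-\Phi(x)]\,d\Phi(x)\ge c\epsilon.
\]
Only the period-$T$ outcomes of the control units are affected. Given $u_{jT}=u$, where $|u|\le C$, the variable $r+\Phi^{-1}(Y_{jT})$ has density
\[
p_\epsilon(z)=\Phi'\{\phi_\epsilon(z)-u\}\,\phi_\epsilon'(z).
\]
The derivative $\partial_\epsilon\log p_\epsilon$ vanishes outside $[r-1,r+1]$. On that interval it is bounded by $Cr$, and $p_\epsilon\le Ce^{-r^2/3}$. Therefore
\[
\int(\sqrt{p_\epsilon}-\sqrt{p_0})^2\le C\epsilon^2r^2e^{-r^2/3}\le C\epsilon^2e^{-r^2/4}.
\]
Even if all the predictors are revealed, the squared Hellinger distance between the two data distributions is at most $CJ\epsilon^2e^{-r^2/4}$. Taking $\epsilon=c\min(1,e^{r^2/8}J^{-1/2})$ with $c$ small makes their total variation distance at most $1/2$. The larger of the two lower bounds is at least half their sum, which proves the theorem.
\end{proof}

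\end{document}
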